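# Differentially Private Release of the Feasible Region of Network Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Origin-destination (OD) data is needed for routing, capacity planning and network design, but privacy makes it hard to share. In the standard formulation of network routing this data sits in the constraints, and no differentially private algorithm can always return even one feasible solution. We ask how much slack per link is needed to publish the *entire* feasible region.

For every network whose links are two-way, we give an $\epsilon$-differentially private algorithm that outputs one synthetic OD matrix. Any link capacities that carry the synthetic demand also carry the true demand, and conversely, once each link is padded by a $\gamma$ fraction of its two-way capacity plus $(\log\log n/\gamma)^{O(\log\log n)}/\epsilon$ requests. Here $n$ is the number of vertices. We prove that this unusual rate is the right one: over a range of $\gamma$ the optimal additive padding is $(1/\gamma)^{\Theta(\log\log n)}/\epsilon$, so no bound polynomial in $\log n$ and $1/\gamma$ exists. For general directed networks we prove that padding $n^{\Omega(1)}/\epsilon$ is necessary, even when an arbitrary constant multiplicative error is allowed.

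## 1 Introduction

An operator who collects routing requests rarely has only one question about them. The same OD matrix is used to estimate congestion, to decide which links to widen, and to compare designs under different latency models. These studies are often run by outside parties long after the data was collected. One would therefore like to publish a private version of the matrix once and let anyone optimize against it.

Tsao, Gopalakrishnan, Yang and Pavone [TGYP22] identified the basic obstacle. Demand enters network routing through flow conservation, so any feasible solution, and even its vector of total link flows, can expose a single request. They avoid the obstacle by moving the data into the objective and privately optimizing one fixed, smooth and strongly convex cost. Their error grows polynomially with the size of the network, and each new cost function consumes more privacy budget.

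We leave the data in the constraints and privatize the constraint set itself. Some slack is unavoidable. Adding Laplace noise to each OD pair works with $O(n^2\log n/\epsilon)$ spare requests on every link. The question is whether polynomial growth in $n$ can be avoided. The answer depends on whether links can be traveled in both directions.

### 1.1 Statement of Contributions

1. **Two-way networks.** One $\epsilon$-differentially private matrix reproduces the whole feasible region of link flows, with relative slack $\gamma$ and additive slack $(\log\log n/\gamma)^{O(\log\log n)}/\epsilon$ per link (Theorems 2 and 3). The bound does not depend on the number of requests or on the lengths of routes. The same release serves all nondecreasing cost functions at once, with no convexity or smoothness assumption (Corollary 1).

2. **A matching lower bound.** For $(\log n)^{-1/2}\le\gamma\le(\log\log n)^{-4}$, this slack is optimal up to the constant in the exponent (Theorem 4).

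3. **General directed networks.** Here the additive slack must be polynomial in $n$ (Theorem 1).

Both lower bounds allow approximate privacy, unlimited computation and any output format.

Our results are information-theoretic, and the algorithm takes exponential time. Its guarantee concerns which link flows can serve the demand. It does not produce the per-OD routing policy studied in [TGYP22].

### 1.2 Related Work

Work on private routing has concentrated on solving one given instance. Besides [TGYP22], this includes jointly private algorithms for flows and packing, in which each user learns only their own route [RRUW15, HHRW16, HZ18]. Private OD matrices have been published with accuracy guarantees for counts in a fixed geographic hierarchy [BS24]. Private shortest paths [Sea16] concern the reverse situation, in which lengths are private. We know of no earlier private release that preserves multicommodity feasibility for all capacities with subpolynomial slack.

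The closest such guarantee is private cut release. All cuts of a private graph can be preserved with relative error $\gamma$ and additive error $\widetilde O(n/(\gamma\epsilon))$, which is nearly optimal [EKKL20, EKK+26, LM26]. Applied to the demand graph, this gives additive error linear in $n$. Cuts also determine multicommodity feasibility only up to a logarithmic factor, even in undirected networks [LR99]. Non-private flow sparsifiers [AGK14] fix the capacities and vary the demand, whereas we do the opposite.

Our algorithm is a form of private multiplicative weights [HR10] using the exponential mechanism [MT07]. From PREM [GGK+25] we take the ideas of updating on many disjoint violated queries at once and retiring the points that are already accurate. The error of PREM grows polynomially with the logarithm of the number of queries, which here is polynomial in $n$. Under pure privacy it also grows with the square root of the data size. We need pure privacy and a query-dependent error, so we analyze our variant in full.

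To describe our queries succinctly we combine low-diameter decompositions [Bar96] with the emulators of Thorup and Zwick [TZ06]. Our lower bounds force routes by convexity, following Hesse [Hes03], and finish with a reconstruction attack [DN03]. The two-way construction uses the recursive alternating layout of Abboud, Bodwin and Pettie [ABP17]. In that work each stored bit has edges of its own. We need many bits to share the same edge lengths, and we obtain this by nesting Bloom filters [Blo70] inside the layout.

## 2 Model

### 2.1 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2. For a vector $w$ and a set $Q$ of its coordinates, $w(Q)=\sum_{p\in Q}w(p)$. All asymptotic constants are absolute. Appendix A lists the main notation.

We use the standard Laplace mechanism, composition and group privacy [DMNS06, DR14], together with the following result.

**Fact 1 (From [Bar96]).** For every pseudometric $\rho$ on $n\ge2$ points and every $\Delta>0$, there is a random partition into parts of diameter at most $\Delta$ that separates any two points $u,v$ with probability $O(\rho(u,v)\log n/\Delta)$.

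### 2.2 Network, Demand, and Feasible Region

**Definition 1 (Network).** A network is a simple, strongly connected directed graph $G=(V,E)$ with $n\ge16$ vertices. It is public. It is *two-way* if the reverse $\bar e$ of every edge $e$ is also an edge. For $y\in\mathbb R_+^E$ we set $\bar y_e=y_{\bar e}$, with $\bar y_e=0$ if $\bar e\notin E$.

**Definition 2 (Demand).** Let $X$ be the set of ordered pairs of distinct vertices. A demand matrix is a vector $\Lambda\in\mathbb R_+^X$. The private input is an integer matrix in which $\Lambda(o,d)$ counts the requests from $o$ to $d$.

**Definition 3 (Feasible Region).** $Y(\Lambda)$ is the set of $y\in\mathbb R_+^E$ for which one can simultaneously send $\Lambda(o,d)$ units of flow from $o$ to $d$, for every $(o,d)\in X$, with total flow at most $y_e$ on each edge $e$.

For nondecreasing latency functions $f_e$, standard network routing minimizes $\sum_e y_ef_e(y_e)$ over $Y(\Lambda)$.

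### 2.3 Privacy and Accuracy Requirements

As in [TGYP22], two inputs are adjacent if they differ by one request.

**Definition 4 (Differential Privacy).** A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[M(\Lambda)\in\mathcal E]\le e^\epsilon\,\mathbb P[M(\Lambda')\in\mathcal E]+\delta$ for all adjacent $\Lambda,\Lambda'$ and all events $\mathcal E$. When $\delta=0$ we call it $\epsilon$-differentially private.

**Definition 5 (Accurate Release).** For $\gamma,\alpha\ge0$, define the padding map
$$\sigma(y)=y+\gamma(y+\bar y)+\alpha\mathbf 1 .$$
A set $\widehat Y\subset\mathbb R_+^E$ is *$(\gamma,\alpha)$-accurate* for $\Lambda$ if
$$\sigma(Y(\Lambda))\subset\widehat Y\quad\text{and}\quad\sigma(\widehat Y)\subset Y(\Lambda).$$
A matrix $\widehat\Lambda$ is $(\gamma,\alpha)$-accurate if $Y(\widehat\Lambda)$ is.

### 2.4 Differential Privacy Challenges in General Directed Networks

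Without an assumption on the network, polynomial slack cannot be avoided.

**Theorem 1 (Impossibility for General Directed Networks).** *There is a constant $c>0$ such that, for all large $n$, some $n$-vertex network has the following property. Let $0<\epsilon\le1$, $\delta\le\epsilon/100$ and $\gamma\ge0$. If an $(\epsilon,\delta)$-differentially private mechanism outputs a $(\gamma,\alpha)$-accurate set with probability at least $0.9$ on every input, then*
$$(1+\gamma)\,\alpha\ge n^c/\epsilon .$$

The proof is in Appendix D. Sections 3 and 4 concern two-way networks.

## 3 Distance Formulation of Feasibility

This section reduces accuracy to counting queries on $X$ that have short descriptions. For edge lengths $\ell\in\mathbb R_+^E$, let $\mathrm{dist}_\ell\in\mathbb R_+^X$ be the vector of shortest-path distances. The first step is classical [Iri71, OK71].

**Lemma 1 (Duality).** *$y\in Y(\Lambda)$ if and only if $\langle\ell,y\rangle\ge\langle\Lambda,\mathrm{dist}_\ell\rangle$ for all $\ell\in\mathbb R_+^E$.*

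*Proof.* $Y(\Lambda)$ is an upward-closed polyhedron, so it is the intersection of its supporting halfspaces with nonnegative normals $\ell$. Routing all demand on shortest paths shows that the minimum of $\langle\ell,\cdot\rangle$ over $Y(\Lambda)$ is $\langle\Lambda,\mathrm{dist}_\ell\rangle$. ∎

Additive slack $\alpha$ thus permits error $\alpha\|\ell\|_1$ in $\langle\Lambda,\mathrm{dist}_\ell\rangle$. For the number of requests at distance greater than $r$, it permits error of roughly $\alpha\|\ell\|_1/r$. We will show that this set of pairs can be described, approximately, in not many more than $\|\ell\|_1/r$ bits, however many edges $\ell$ is spread over.

Fix $\gamma\in(0,1]$ and set
$$\zeta=\gamma/10,\qquad k=\lceil\log(1+\log n)\rceil+1,\qquad\lambda=48k/\zeta^2,\qquad\Delta=\lambda^{-k}.$$

**Definition 6 (Distance Sketch).** A sketch consists of a set $F$ of two-way links and a set of weighted arcs $(u,v,j\Delta)$, where $u,v\in V$ and $j$ is an integer with $0\le j\Delta\le2$. Its *size* is the total number of links and arcs. The arcs define a weighted directed graph on the connected components of $G-F$. The sketch *describes* the set of $(o,d)\in X$ for which the distance in this graph from the component of $o$ to the component of $d$ exceeds $1+\zeta$.

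There are at most $N=4n^2/\Delta$ possible links and arcs, and hence at most $N^s$ sketches of size $s$.

**Definition 7 (Description Cost).** For $Q\subset X$, let $s(Q)$ be the least size of a sketch describing $Q$, or $\infty$ if there is none. Set
$$\mathrm{cost}(Q)=\min\{n^2+3,\ (s(Q)+3)\ln(2N)\}.$$

The cost depends only on public information, is at least 3, and satisfies
$$\sum_{Q\subset X}e^{-\mathrm{cost}(Q)}\le2^{n^2}e^{-n^2-3}+\sum_{s\ge0}N^s(2N)^{-s-3}\le\tfrac14.\tag{1}$$

Call $\ell$ *balanced* if $\ell_e\le\ell_{\bar e}/\zeta$ for every edge $e$.

**Lemma 2 (Compression).** *There is $A=(k/\gamma)^{O(k)}$ such that, for every balanced $\ell$ and every $0<r\le\|\ell\|_1$, some $Q\subset X$ satisfies*
$$\{\mathrm{dist}_\ell>(1+2\zeta)r\}\subset Q\subset\{\mathrm{dist}_\ell>r\},\qquad\mathrm{cost}(Q)\le A\min\{\|\ell\|_1/r,\ n^2\}.$$

The proof is in Appendix C.1.

## 4 Differentially Private Demand Release

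Algorithm 1 estimates $\Lambda(Q)$ for every $Q\subset X$ with small relative error and additive error proportional to $\mathrm{cost}(Q)$. It maintains a set $S$ of active pairs and an estimate $w$ of their demand.

A *list* for $S$ is a possibly empty sequence $\mathcal L=((Q_1,\chi_1),\dots,(Q_j,\chi_j))$ with $Q_i\subset X$ and $\chi_i\in\{-1,1\}$, in which each $Q_i$ contains a pair of $S$ that lies in no earlier set. The list *covers* $U=S\cap\bigcup_iQ_i$. For $p\in U$, let $\chi(p)$ be the sign of the first set containing $p$. Define
$$\mathrm{cost}(\mathcal L)=\sum_i\mathrm{cost}(Q_i),\qquad\mathrm{score}_w(\mathcal L)=\sum_{p\in U}\Big[\chi(p)\big(\Lambda(p)-w(p)\big)-\zeta\big(\Lambda(p)+w(p)\big)\Big].$$

> **Algorithm 1: Private Synthetic Demand**
>
> **Input:** two-way network $G$, demand $\Lambda$, parameters $\epsilon>0$, $\gamma\in(0,1]$, $\beta\in(0,1)$.
>
> 1. Set $B=\ln(3n^2)$, $J=\lceil16B\ln n/\zeta^2\rceil+1$, $\epsilon_0=\epsilon/(2J)$ and $a=(2/\epsilon)\ln(2n^2/\beta)$.
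> 2. For each $p\in X$ independently, set $\underline w(p)=\max\{\Lambda(p)+\mathrm{Lap}(2/\epsilon)-a,\ a/n^2\}$.
> 3. Set $w_1=\underline w$, $S_1=X$ and $\widehat\Lambda=0$.
> 4. For $t=1,\dots,J$:
>    - Draw a list $\mathcal L$ for $S_t$ with probability proportional to $\exp\big(\tfrac{\epsilon_0}{4}\mathrm{score}_{w_t}(\mathcal L)-\mathrm{cost}(\mathcal L)\big)$.
>    - Let $S_{t+1}$ be the set it covers.
>    - For $p\in S_t\setminus S_{t+1}$, set $\widehat\Lambda(p)=w_t(p)$.
>    - For $p\in S_{t+1}$, set $w_{t+1}(p)=\max\{\underline w(p),\ w_t(p)e^{\zeta\chi(p)/2}\}$.
> 5. **Return** $\widehat\Lambda$.

Enumerating sketches and lists takes $2^{\mathrm{poly}(n)}$ arithmetic operations per round.

**Theorem 2 (Privacy Guarantee for Algorithm 1).** *Algorithm 1 is $\epsilon$-differentially private.*

**Theorem 3 (Performance Guarantee for Algorithm 1).** *For every two-way network and every input, with probability at least $1-\beta$ the output of Algorithm 1 is $(\gamma,\alpha)$-accurate with*
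$$\alpha=\left(\frac{\log\log n}{\gamma}\right)^{O(\log\log n)}\frac{\ln(2/\beta)}{\epsilon}.$$

**Theorem 4 (Optimality of Algorithm 1).** *There is a constant $c>0$ such that, for all large $n$ and all $(\log n)^{-1/2}\le\gamma\le(\log\log n)^{-4}$, some two-way $n$-vertex network has the following property. Let $0<\epsilon\le1$ and $\delta\le\epsilon/100$. If an $(\epsilon,\delta)$-differentially private mechanism outputs a $(\gamma,\alpha)$-accurate set with probability at least $0.9$ on every input, then*
$$\alpha\ge(1/\gamma)^{c\log\log n}/\epsilon.$$

In this range $\log\log n\le1/\gamma$, so Theorems 3 and 4 match up to the constant in the exponent. The three theorems are proved in Appendices B, C and D.

**Corollary 1 (All Cost Functions at Once).** *If $\widehat\Lambda$ is $(\gamma,\alpha)$-accurate, then every coordinatewise nondecreasing $C:\mathbb R_+^E\to[0,\infty]$ satisfies*
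$$\inf_{y\in Y(\Lambda)}C(y)\ \le\ \inf_{\hat y\in Y(\widehat\Lambda)}C(\sigma(\hat y))\ \le\ \inf_{y\in Y(\Lambda)}C(\sigma(\sigma(y))),$$
*and every plan $\sigma(\hat y)$ in the middle problem can carry the true demand.*

*Proof.* The first inequality and the last claim follow from $\sigma(Y(\widehat\Lambda))\subset Y(\Lambda)$. For the second inequality, take $\hat y=\sigma(y)$. ∎

The middle problem uses only published data, and $C$ may be chosen after the release.

For example, let $C$ be total travel time with affine latencies $q_ey_e+c_e$, where $q_e,c_e\ge0$ agree in the two directions of each link. The vector $\sigma(\sigma(y))$ is $(1+2\gamma)^2$ times a convex combination of $y$ and $\bar y$, plus $2(1+\gamma)\alpha\mathbf 1$. By convexity, the middle value is then at most
$$(1+O(\gamma))\min_{y\in Y(\Lambda)}C(y)+O\Big(\sum_e\big(q_e\alpha^2/\gamma+c_e\alpha\big)\Big).$$

### 4.1 Discussion

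**Where $\log\log n$ comes from.** In a two-way network, a traveler can detour to a nearby landmark and come back. Sketches exploit this through a hierarchy of landmarks whose density is squared at each level. There are about $\log\log n$ levels, and each costs a factor of $\mathrm{poly}(k/\gamma)$.

**Why the levels are necessary.** A Bloom filter stores a $b$-bit word by opening one of $2^b$ routes through shared cells. An OD pair reads bit $i$ if its available routes are those whose $i$th bit is zero. With $s$ controlling the false positive rate, this stores $b$ bits in $O(s)$ cells per layer. Placing layers in series multiplies both the total length and the distance gap by about the number of layers, so the gain of order $b/s$ survives. Each cell can in turn be a bit of a smaller network, and the gains multiply. Our two-way construction has room for $\Theta(\log\log n)$ such levels. With one-way links there is room for $\Theta(\log n)$.

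**Remark 1 (Several days and several requests).** A request belongs to one day, so each day's matrix can be released at no additional privacy cost. One can instead pool the counts and divide by the total observation time, which divides $\alpha$ by the same amount. Protecting users with up to $r$ requests multiplies $\alpha$ by $r$.

**Remark 2 (Some one-way streets).** In a general network, fix a return path for each one-way edge $e$, add the missing reverse edges, and run Algorithm 1. If $y$ is zero on the added edges, then $\sigma(y)$ gives $\bar e$ capacity $\gamma y_e+\alpha$, which can be moved onto the return path. Theorem 3 therefore holds with each edge further padded by $\sum(\gamma y_e+\alpha)$, summed over the one-way edges $e$ whose return paths use it. This is a mild loss when return paths overlap little.

## 5 Conclusions

Exact feasibility and privacy are incompatible, but in two-way networks a subpolynomial additive slack per link, together with a small relative slack, suffices to publish the whole feasible region. We determined the order of the exponent in this slack for a range of $\gamma$, and showed that general directed networks require polynomial slack.

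Three questions remain. We do not know whether Theorem 3 can be achieved in polynomial time. For constant $\gamma$, our lower bound does not exclude polylogarithmic slack. Finally, the exponent in Theorem 1 is small, and we have not determined its best value.

## Appendix A: Notation

| Notation | Meaning |
|---|---|
| $X$ | Set of OD pairs |
| $\Lambda,\widehat\Lambda$ | True and synthetic demand |
| $Y(\Lambda)$ | Link capacities that can carry $\Lambda$ |
| $\bar y$ | $y$ with directions reversed |
| $\sigma,\gamma,\alpha$ | Padding map, relative slack, additive slack |
| $\ell,\mathrm{dist}_\ell$ | Edge lengths and the distances they induce |
| $\zeta,k,\lambda,\Delta$ | Sketch parameters (Section 3) |
| $S_t,w_t,\underline w$ | Active pairs, estimates, and their floor (Algorithm 1) |

Other symbols are local to their proofs. In Appendix D, $k$ is the depth of a construction.

## Appendix B: Privacy Analysis (Proof of Theorem 2)

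Step 2 post-processes the Laplace mechanism and is $\epsilon/2$-differentially private. Condition on $\underline w$ and on the earlier lists. These determine $S_t$, $w_t$ and the finite set of lists available in round $t$.

One request changes any score by at most $1+\zeta\le2$ and changes no cost. Each sampling weight, and hence also the sum of the weights, changes by a factor of at most $e^{\epsilon_0/2}$. Each round is therefore $\epsilon_0$-differentially private. Composition gives $\epsilon/2+J\epsilon_0=\epsilon$, and $\widehat\Lambda$ is a function of $\underline w$ and the lists. ∎

## Appendix C: Performance Analysis (Proof of Theorem 3)

### C.1 Compressing distances (Proof of Lemma 2)

Rescale so that $r=1$, and write $W=\|\ell\|_1\ge1$ and $\mathrm{dist}=\mathrm{dist}_\ell$. Let $\rho$ be the shortest-path pseudometric for the symmetric lengths $\max(\ell_e,\ell_{\bar e})$. Since $\ell$ is balanced,
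$$\mathrm{dist}\le\rho\le\mathrm{dist}/\zeta.$$

**Clusters.** By Fact 1, there is a set $F$ of $O(W\log n/\Delta)$ links such that every component of $G-F$ has $\rho$-diameter at most $\Delta$. There are at most $|F|+1$ components. Choose a center in each. Let $V_0$ be the set of centers, and let $x(v)$ be the center of the component of $v$.

**Landmarks.** For $0\le i\le k-2$, form $V_{i+1}$ by keeping each point of $V_i$ independently with probability $2^{-2^i}$. Set $V_k=\emptyset$, with $\rho(z,\emptyset)=\infty$. The *level-$i$ bunch* of $z\in V_i$ is
$$\{z'\in V_i\setminus\{z\}:\rho(z,z')<\rho(z,V_{i+1})\}.$$

For $i\le k-2$, order $V_i$ by distance from $z$. The bunch lies before the first point that is kept, so given $V_i$ its expected size is at most $2^{2^i}$. Since $\mathbb E|V_i|=2^{1-2^i}|V_0|$, the level-$i$ bunches have expected total size at most $2|V_0|$.

Each center reaches $V_{k-1}$ independently with probability $2^{1-2^{k-1}}\le1/n$, so the last level contributes at most 1 in expectation. Fix an outcome in which all bunches have total size at most $2k|V_0|$.

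**The sketch.** Take $F$ together with the following arcs:

- from each landmark to each member of each of its bunches;
- in both directions between each center and a fixed $\rho$-nearest point of each nonempty $V_i$;
- from $x(u)$ to $x(v)$ for each direction $(u,v)$ of each link in $F$.

Weight each arc by $\mathrm{dist}$ between its endpoints, rounded up to a multiple of $\Delta$, and discard arcs of weight above 2. Let $Q$ be the set described.

The size of the sketch is $O(kW\log n/\Delta)$. Since $\log n\le2^k$ and $1/\Delta=(k/\gamma)^{O(k)}$, we get $\mathrm{cost}(Q)\le(k/\gamma)^{O(k)}W$. Also $\mathrm{cost}(Q)\le2n^2$ by definition.

**Distant pairs are in $Q$.** The sketch distance of $(o,d)$ is at least $\mathrm{dist}(x(o),x(d))\ge\mathrm{dist}(o,d)-2\Delta$. As $2\Delta\le\zeta$, this exceeds $1+\zeta$ whenever $\mathrm{dist}(o,d)>1+2\zeta$.

**Close pairs are not in $Q$.** For now, ignore the discarding of heavy arcs. Let $r_i=\Delta\lambda^i$. The *level* of a vertex $v$ is the largest $i\le k-1$ with $\rho(x(v),V_i)\le r_i$. For this $i$, let $c(v)$ be the chosen nearest point of $V_i$ to $x(v)$.

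Suppose $u$ and $v$ both have level $i$ and $\mathrm{dist}(u,v)\le\zeta r_{i+1}/2$. Then
$$\rho(c(u),c(v))\le r_{i+1}/2+4r_i\le r_{i+1}-r_i<\rho(c(u),V_{i+1}),$$
where the last step uses the maximality of the level of $u$. So $c(v)$ equals $c(u)$ or lies in its level-$i$ bunch. Omitting trivial steps, the sketch contains the walk $x(u),c(u),c(v),x(v)$. Its weight is at most
$$\mathrm{dist}(u,v)+4r_i+5\Delta\le\mathrm{dist}(u,v)+9r_i.\tag{2}$$

Now let $\mathrm{dist}(o,d)\le1$, and follow a shortest path from $o$ to $d$ in phases. A phase that starts at a vertex $u$ of level $i$ does two things.

1. Using (2), it jumps to the last level-$i$ vertex $v$ on the remaining path with $\mathrm{dist}(u,v)\le\zeta r_{i+1}/2$. Possibly $v=u$.
2. Unless $v=d$, it takes the next edge $(v,v')$, and the next phase starts at $v'$. Either $x(v)=x(v')$, or this link is in $F$ and the sketch has an arc from $x(v)$ to $x(v')$ of weight at most $\ell_{(v,v')}+3\Delta$.

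Such a phase costs at most $12r_i$ more than the portion of the path that it covers. By the choice of $v$, distinct level-$i$ phases start more than $\zeta r_{i+1}/2$ apart along the path. There are thus at most $1+2/(\zeta\lambda r_i)$ of them, and the total excess is at most
$$\sum_{i=0}^{k-1}\Big(12r_i+\frac{24}{\zeta\lambda}\Big)\le\frac{24}{\lambda}+\frac{24k}{\zeta\lambda}\le\zeta.$$
The resulting walk has weight at most $1+\zeta\le2$, so none of its arcs was discarded. Hence $(o,d)\notin Q$. ∎

### C.2 Accuracy for counting queries

**Lemma 3.** *There is $\alpha_0=(\log n/\gamma)^{O(1)}\ln(2/\beta)/\epsilon$ such that, with probability at least $1-\beta$, every $Q\subset X$ satisfies*
$$|\Lambda(Q)-\widehat\Lambda(Q)|\le\zeta\big(\Lambda(Q)+\widehat\Lambda(Q)\big)+\alpha_0\,\mathrm{cost}(Q).$$

*Proof.* Let $\beta'=\beta/(4J)$ and $\tau=(4/\epsilon_0)\ln(2/\beta')$.

**Good events.** With probability at least $1-\beta/2$, all the Laplace variables have magnitude at most $a$. In that case, coordinatewise,
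$$\underline w\le\max(\Lambda,a/n^2),\qquad\Lambda\le\underline w+2a\le3n^2\underline w.\tag{3}$$

In round $t$, given the past, each of the following statements fails with probability at most $\beta'$.

(i) The chosen list has score at least $-\tau$.

(ii) For every $Q$, the set $Q_t=Q\cap(S_t\setminus S_{t+1})$ satisfies
$$|\Lambda(Q_t)-w_t(Q_t)|\le\zeta\big(\Lambda(Q_t)+w_t(Q_t)\big)+\tfrac4{\epsilon_0}\mathrm{cost}(Q)+\tau.$$

For (i), inequality (1) gives $\sum_{\mathcal L}e^{-\mathrm{cost}(\mathcal L)}\le\sum_{j\ge0}2^{-j}=2$. Lists with score below $-\tau$ therefore have total weight at most $2e^{-\epsilon_0\tau/4}=\beta'$, while the empty list has weight 1.

For (ii), take any list that violates it and choose a violating $Q$. Then $Q_t$ is nonempty. Appending $Q$ with the sign of $\Lambda(Q_t)-w_t(Q_t)$ gives a valid list whose weight is larger by a factor of at least $e^{\epsilon_0\tau/4}=2/\beta'$. This map is injective, because deleting the last entry undoes it. The violating lists thus have probability at most $\beta'/2$.

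With probability at least $1-\beta$, then, (3) holds and (i) and (ii) hold in every round. Assume this from now on.

**Little demand stays active.** Let $\psi(x,y)=x\ln(x/y)-x+y\ge0$, with $0\ln0=0$, and define
$$\Phi_t=\sum_{p\in S_t}\psi(\Lambda(p),w_t(p)),\qquad\mu_t=\Lambda(S_{t+1})+w_t(S_{t+1}).$$

If $\underline w(p)>\Lambda(p)$, then by (3) the initial term for $p$ is at most $\underline w(p)=a/n^2$. Otherwise it equals $\int_{\underline w(p)}^{\Lambda(p)}\ln(x/\underline w(p))\,dx\le2aB$. Thus $\Phi_1\le2aBn^2$.

A round changes the potential in three ways.

- Retiring pairs cannot increase it.
- For the multiplicative update, $e^z\le1+z+z^2$ for $|z|\le1$ gives $\psi(x,ye^{\zeta\chi/2})-\psi(x,y)\le-\frac\zeta2\chi(x-y)+\frac{\zeta^2}4y$.
- Since $\partial_y\psi=1-x/y$, raising an estimate to its floor cannot increase its term if $\underline w(p)\le\Lambda(p)$. Otherwise it adds at most $a/n^2$.

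By (i), $\sum_{p\in S_{t+1}}\chi(p)(\Lambda(p)-w_t(p))\ge\zeta\mu_t-\tau$. Therefore
$$\Phi_{t+1}\le\Phi_t-\tfrac{\zeta^2}4\mu_t+\tau+a.\tag{4}$$

On $S_{t+1}$ we have $\Lambda\le3n^2w_{t+1}$ and $w_{t+1}\le2w_t$. Since $B\ge2$, this gives $\Phi_{t+1}\le B\mu_t$. With $\nu=\zeta^2/(4B)$, inequality (4) yields
$$(1+\nu)\Phi_{t+1}\le\Phi_t+\tau+a.$$
Our choice of $J$ ensures $(1+\nu)^{J-1}\ge e^{\nu(J-1)/2}\ge n^2$, so $\Phi_J\le2aB+(\tau+a)/\nu$. Applying (4) once more, with $\Phi_{J+1}\ge0$,
$$\Lambda(S_{J+1})\le\mu_J=O\big(B(\tau+a)/\zeta^4\big).$$

**Summing the errors.** The sets $Q_1,\dots,Q_J$ and $Q\cap S_{J+1}$ partition $Q$. We have $\widehat\Lambda=w_t$ on $Q_t$ and $\widehat\Lambda=0$ on $S_{J+1}$. Summing (ii) gives the lemma with additive term
$$J\big(\tfrac4{\epsilon_0}\mathrm{cost}(Q)+\tau\big)+\Lambda(S_{J+1}).$$
This has the stated form because $\mathrm{cost}(Q)\ge1$. ∎

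### C.3 Putting everything together

Assume the conclusion of Lemma 3, and let $(\Lambda_1,\Lambda_2)$ be either ordering of $(\Lambda,\widehat\Lambda)$. For all $Q$,
$$\Lambda_1(Q)\le\tfrac{1+\zeta}{1-\zeta}\Lambda_2(Q)+2\alpha_0\,\mathrm{cost}(Q).$$

Let $\ell$ be balanced and $W=\|\ell\|_1$. For $0<r\le W$, Lemma 2 gives
$$\Lambda_1(\{\mathrm{dist}_\ell>(1+2\zeta)r\})\le\tfrac{1+\zeta}{1-\zeta}\Lambda_2(\{\mathrm{dist}_\ell>r\})+2\alpha_0A\min\{W/r,n^2\}.$$
All distances are at most $W$, and $\int_0^W\min\{W/r,n^2\}\,dr=W(1+2\ln n)$. Also $(1+2\zeta)\frac{1+\zeta}{1-\zeta}\le1+5\zeta$ for $\zeta\le1/10$. Integrating over $r$ and multiplying by $1+2\zeta$, we obtain
$$\langle\Lambda_1,\mathrm{dist}_\ell\rangle\le(1+5\zeta)\langle\Lambda_2,\mathrm{dist}_\ell\rangle+\alpha_1\|\ell\|_1,\qquad\alpha_1=3\alpha_0A(1+2\ln n).\tag{5}$$

Now let $y\in Y(\Lambda_2)$ and let $\ell\ge0$ be arbitrary. The lengths $\ell'=\ell+\zeta\bar\ell$ are balanced and dominate $\ell$. By (5) and Lemma 1,
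$$\langle\Lambda_1,\mathrm{dist}_\ell\rangle\le\langle\Lambda_1,\mathrm{dist}_{\ell'}\rangle\le(1+5\zeta)\langle\ell,y+\zeta\bar y\rangle+2\alpha_1\|\ell\|_1\le\langle\ell,\sigma(y)\rangle,$$
where we take $\alpha=2\alpha_1$. Lemma 1 now gives $\sigma(y)\in Y(\Lambda_1)$. The two orderings give the two inclusions of Definition 5. Finally, $k=O(\log\log n)$, so $\alpha$ has the claimed size. ∎

## Appendix D: Lower Bounds (Proofs of Theorems 1 and 4)

We first show that a network which stores many bits in little total length forces large slack. We then describe an abstract way to store bits and realize it in two families of networks.

### D.1 From stored bits to slack

**Lemma 4 (Reconstruction).** *Suppose a network has $K$ distinct OD pairs, numbers $H\ge0$ and $h,W>0$, and lengths $\ell^u$ for each $u\in\{0,1\}^K$, with these properties:*

1. *$\|\ell^u\|_1\le W$, and $\ell^u_e=\ell^u_{\bar e}$ whenever both edges exist.*
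2. *Each of the $K$ pairs $p$ has $\mathrm{dist}_{\ell^u}(p)\ge H$, with equality if $u_p=0$.*
3. *Let $f(u)$ count the pairs with $u_p=1$ and $\mathrm{dist}_{\ell^u}(p)<H+h$. For uniform $u$, $\mathbb Ef(u)\le K/1000$.*

*Let $0<\epsilon\le1$, $\delta\le\epsilon/100$ and $4\gamma(1+\gamma)H\le h/100$. Then every $(\epsilon,\delta)$-differentially private mechanism that is $(\gamma,\alpha)$-accurate with probability at least $0.9$ on every input has*
$$(1+\gamma)\alpha\ge\frac{Kh}{400\,\epsilon W}.$$

*Proof.* Suppose not, and let $\kappa=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Then $2(1+\gamma)\alpha W\le\kappa Kh/100$.

Let $\Lambda^u$ place $\kappa$ requests on each pair with $u_p=0$. Routing them on shortest paths gives $y^u\in Y(\Lambda^u)$ with $\langle\ell^u,y^u\rangle=H\|\Lambda^u\|_1$. By property 1, $\langle\ell^u,\sigma(y)\rangle\le(1+2\gamma)\langle\ell^u,y\rangle+\alpha W$ for all $y\ge0$. Applying this twice,
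$$\langle\ell^u,\sigma(\sigma(y^u))\rangle\le(1+2\gamma)^2H\|\Lambda^u\|_1+2(1+\gamma)\alpha W\le H\|\Lambda^u\|_1+\kappa Kh/50.$$

Suppose one set is accurate for both $\Lambda^u$ and $\Lambda^{u'}$. Then $\sigma(\sigma(y^u))\in Y(\Lambda^{u'})$, so Lemma 1 gives
$$H\|\Lambda^{u'}\|_1+\kappa h\big(|\{p:u_p=1,\ u'_p=0\}|-f(u)\big)\le H\|\Lambda^u\|_1+\kappa Kh/50.$$
Adding the same inequality with $u$ and $u'$ exchanged,
$$\|u-u'\|_1\le f(u)+f(u')+0.04K.$$

Call $u$ *good* if $f(u)\le K/50$. By Markov's inequality, a uniform $u$ is good with probability at least $0.95$. Run the mechanism on $\Lambda^u$, and let $\hat u$ be the first good vector for which the output is accurate, or $0$ if there is none. With probability at least $0.85$ we have $\|\hat u-u\|_1\le0.08K$. Hence $\mathbb E\|\hat u-u\|_1\le0.23K$.

On the other hand, changing one bit of $u$ changes $\kappa$ requests. By group privacy, $\hat u$ is $(1,e/100)$-differentially private in each bit. Fix the other bits, and let $\pi_0,\pi_1$ be the probabilities that $\hat u_p\ne u_p$ when $u_p=0,1$ respectively. Then $1-\pi_0\le e\pi_1+e/100$ and $1-\pi_1\le e\pi_0+e/100$. So
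$$\frac{\pi_0+\pi_1}2\ge\frac{1-e/100}{1+e}>\frac14.$$
This gives $\mathbb E\|\hat u-u\|_1>K/4$, a contradiction. ∎

### D.2 Nested Bloom filters

Let $s\ge2$ be a power of two and let $b\ge32s$ be an integer. Set
$$q=2^b,\quad D=\frac q{8s},\quad L=4sb,\quad\theta=1-\frac1s,\quad h_j=(\theta L)^j,\quad g=\frac{\theta Db}q.$$
Note that $b\ge g\ge b/(16s)\ge2$.

We define a *cascade of depth $j$*, which has an index set $I_j$ and takes an input $u\in\{0,1\}^{I_j}$. At depth 0, an index $p$ is *open* if $u_p=0$ and *blocked* if $u_p=1$.

A cascade of depth $j\ge1$ consists of:

- a finite set $Z_j$, and permutations $\phi_{t,c}$ of $Z_j\times I_{j-1}$ for each *layer* $t\in[L]$ and *class* $c\in[D]$;
- independent uniform *masks* $\xi_{t,c}\in\{0,1\}^b$;
- a *copy* of the depth-$(j-1)$ cascade, with fresh independent masks, for each $(t,z,w)\in[L]\times Z_j\times\{0,1\}^b$.

A *line* is a pair $(x,c)$ with $x\in Z_j\times I_{j-1}$ and $c\in[D]$. The indices are the triples $(x,c,i)$ with $i\in[b]$. Thus
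$$K_j:=|I_j|=|Z_j|\,Db\,K_{j-1},$$
and the input assigns each line a word $u(x,c)\in\{0,1\}^b$.

Given a line $(x,c)$, a word $\tau\in\{0,1\}^b$ and a layer $t$, write $\phi_{t,c}(x)=(z,p')$. The *layer-$t$ cell* of $(x,c,\tau)$ is the index $p'$ in the copy $(t,z,\tau\oplus\xi_{t,c})$. The copies receive input 0 at all cells of all triples $(x,c,u(x,c))$, and input 1 elsewhere.

The index $(x,c,i)$ is *open* if, for some $\tau$ with $\tau_i=0$, all $L$ cells of $(x,c,\tau)$ are open. It is *blocked* if, for every $\tau$ with $\tau_i=0$, at least $\theta L$ of these cells are blocked.

**Lemma 5.** *Fix any input $u$ and index $p$, at any depth. If $u_p=0$ then $p$ is open. If $u_p=1$ then $p$ is blocked with probability at least $1-e^{-b}$.*

*Proof.* We use induction on the depth, the case of depth 0 being immediate. Let $p=(x,c,i)$. If $u_p=0$, take $\tau=u(x,c)$. All its cells have input 0 and are open.

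If $u_p=1$, fix $\tau$ with $\tau_i=0$, so that $\tau\ne u(x,c)$. In layer $t$, exactly one line of each class is mapped to $\phi_{t,c}(x)$. The line of class $c$ is $(x,c)$ itself, and it puts its zero in a different copy from the cell of $\tau$. Each other such line puts its zero in that cell with probability $1/q$. So the cell has input 0 with probability at most $D/q=1/(8s)$.

Given the masks $\xi_{t,\cdot}$, the inputs to layer $t$ are fixed. By induction, a cell with input 1 then fails to be blocked with probability at most $e^{-b}\le1/(8s)$.

Whether the layer-$t$ cell is blocked depends only on the masks and copies of layer $t$. The number of cells that are not blocked is therefore a sum of independent indicators with mean at most $L/(4s)=b$. By Chernoff's bound, it reaches $4b=(1-\theta)L$ with probability at most $(e^3/4^4)^b\le e^{-2b}$. A union bound over $\tau$ gives $2^be^{-2b}\le e^{-b}$. ∎

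By averaging, we can fix all masks so that, for uniform $u$, the expected number of indices with input 1 that are not blocked is at most $K_j/1000$. To obtain properties 2 and 3 of Lemma 4, it therefore suffices to represent indices by OD pairs so that all have distance at least $H$, open ones have distance $H$, and blocked ones have distance at least $H+h$.

### D.3 General directed networks (Proof of Theorem 1)

Take $s=2$ and $b=64$, so that $q$, $D$ and $L$ are constants. Let the depth be $k\ge1$.

**Labels.** Consider the rooted tree of depth $2k$ whose levels alternately have $D$ and $b$ children per node. Its nodes are strings $(c_1,i_1,c_2,i_2,\dots)$. Number its leaves $1,\dots,(Db)^k$ from left to right. For a node $\nu$, let $\mu(\nu)$ be the sum of the first and last leaf numbers below it, and set
$$v(\nu)=(\mu(\nu),\mu(\nu)^2).$$
Nodes of equal depth cover disjoint intervals of equal size. This gives the following property.

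$(*)$ Among nodes of a given depth, the ancestor of a leaf $a$ is the unique minimizer of $|\mu(\nu)-\mu(a)|$.

Let $M=4(Db)^{2k}(2L)^k+1$ and $\Gamma=(\mathbb Z/M\mathbb Z)^2$.

**Construction.** We build acyclic graphs $G_0,\dots,G_k$, taking each $Z_j$ to be a single point. Every vertex has a *position* in $\Gamma$. Every index $p\in I_j$ has its own origin $o_p$, its own destination $d_p$, and a *type*, which is a node of depth $2j$. We maintain two invariants:

- For each type, $p\mapsto\mathrm{pos}(o_p)$ is a bijection from the indices of that type to $\Gamma$.
- The difference $\mathrm{pos}(d_p)-\mathrm{pos}(o_p)$ depends only on the type of $p$.

Let $I_0=\Gamma$, with every index having the root as its type. For each $p\in\Gamma$, the graph $G_0$ has one unlabeled edge $o_p\to d_p$ of length $u_p$, with both ends at position $p$.

For $j\ge1$ and $p\in I_{j-1}$ of type $a$, let $\mathrm{next}_c(p)$ be the index of type $a$ whose origin has position $\mathrm{pos}(d_p)+v(a,c)$. By the invariants this is a permutation of $I_{j-1}$. Set $\phi_{t,c}=\mathrm{next}_c^{\,t-1}$.

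The graph $G_j$ contains one copy of $G_{j-1}$ for each copy in the cascade, with positions retained. The index $(p,c,i)$ has type $(a,c,i)$. It gets a new origin at position $\mathrm{pos}(o_p)-v(a,c,i)$ and a new destination at position $\mathrm{pos}(d_{\phi_{L,c}(p)})+v(a,c,i)$. This preserves the invariants.

For each line $(p,c)$, with $p$ of type $a$, and each word $\tau$, add these edges of length zero:

- for $t<L$, from the destination of the layer-$t$ cell of $(p,c,\tau)$ to the origin of its layer-$(t+1)$ cell, with label $(a,c)$;
- for each $i$ with $\tau_i=0$, from $o_{(p,c,i)}$ to the origin of its first cell, with label $(a,c,i)$;
- for each $i$, from the destination of its last cell to $d_{(p,c,i)}$, with label $(a,c,i)$.

An edge with label $\nu$ changes the position by $v(\nu)$.

**Routes cannot change type.** All paths of $G_k$ from an origin to a destination of $I_k$ have the same sequence of label depths. This sequence has at most $(2L)^k$ terms, since its length satisfies $x_0=0$ and $x_j=Lx_{j-1}+L+1$.

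Let $p\in I_k$ have type $a$. Using $\tau=0$ at every level gives a path from $o_p$ to $d_p$ whose labels are all prefixes of $a$. Any other path from $o_p$ to $d_p$ has the same value of $\sum v(\nu)$ modulo $M$. The coordinates of these sums lie in $[0,M)$, so the sums agree over the integers. The two paths therefore have the same value of $\sum(\mu(\nu)-\mu(a))^2$. By $(*)$, the second path also uses only prefixes of $a$.

**Distances.** We claim the following for each $j$ and $p\in I_j$. If a path of $G_j$ from $o_p$ to a destination of $I_j$ uses only prefixes of the type of $p$ as labels, then it ends at $d_p$, and it has length at least $h_j$ when $p$ is blocked.

This is clear for $j=0$. For $j\ge1$, let $p$ have type $(a,c,i)$. The first edge selects a word $\tau$ with $\tau_i=0$ and enters its first cell. By induction, the path leaves that copy at the destination of the same cell. Exactly one edge with label $(a,c)$ leaves this vertex, and it leads to the next cell of the same line and word. Continuing in this way, the path visits all $L$ cells and then takes the unique edge with label $(a,c,i)$, which leads to $d_p$. If $p$ is blocked, its length is at least $\theta Lh_{j-1}=h_j$. This proves the claim.

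Hence blocked indices of $I_k$ have distance at least $h_k$. Open indices have distance 0, by a direct induction.

**Counting.** The graph $G_k$ has at most $C^k$ vertices for an absolute constant $C$. Take the largest $k$ with $C^k+2\le n$, and add isolated vertices to reach $n-2$.

Add two more vertices $r,r'$, an edge $r\to r'$ of length $h_k$, and zero-length edges $x\to r$ and $r'\to x$ for all other vertices $x$. The network is now strongly connected and has no pair of opposite edges. Every new path between the designated pairs has length at least $h_k$, so the distance bounds persist.

The total length is at most $(Lq)^k|\Gamma|+h_k\le W:=2(Lq)^k|\Gamma|$, while $K_k=(Db)^k|\Gamma|$. Therefore
$$\frac{K_kh_k}W=\frac{g^k}2\ge2^{k-1}=n^{\Omega(1)}.$$
Lemma 4 applies with $H=0$ and any $\gamma\ge0$, and proves the theorem. ∎

### D.4 Two-way networks (Proof of Theorem 4)

We build undirected graphs and, at the end, replace each edge by two opposite edges of the same length. The connecting edges must now be long, to make backward travel costly. To keep their total length small, each is shared by many OD pairs.

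Let the depth be $k$ with $1\le k\le s$, and let $R=(L+1)qb^k$. The values of $k,s,b$ are chosen below.

**Construction.** The graph $G_j$ has at most $P_j$ *in-ports* and at most $P_j$ *out-ports*. Its indices are distinct pairs consisting of an in-port and an out-port.

Let $G_0$ be the complete bipartite graph with $P_0=R$ ports on each side, and let $I_0$ contain all $R^2$ pairs. The edge $p$ has *base length* 1 and length $1+u_p$.

For $j\ge1$, let $P=P_{j-1}$, $M=(L+1)(PD)^2+1$ and $Z_j=(\mathbb Z/M\mathbb Z)^4$. Give the pairs (in-port $a$, class $c$) distinct numbers $\mu\in[PD]$, and set $v(a,c)=(\mu,\mu^2,0,0)$. Number the pairs (out-port $a'$, class $c$) in the same way, and set $v(a',c)=(0,0,\mu,\mu^2)$.

The graph $G_j$ contains one copy of $G_{j-1}$ for each copy $(t,z,w)$ in the cascade. It has new in-ports $Z_j\times[b]$ and new out-ports $Z_j$, so $P_j=b|Z_j|$.

Its new edges form *stages* $t=0,\dots,L$. Even stages use in-ports of the copies, and odd stages use out-ports. For each port $a$ of the kind used by stage $t$, each class $c$, each $z\in Z_j$ and each word $\tau$, join
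$$\text{port }a\text{ of copy }(t,\ z,\ \tau\oplus\xi_{t,c})\quad\text{to}\quad\text{port }a\text{ of copy }(t+1,\ z+v(a,c),\ \tau\oplus\xi_{t+1,c}).$$
In stage 0, the first endpoint is replaced by each new in-port $(z,i)$ with $\tau_i=0$. In stage $L$, the second endpoint is replaced by the new out-port $z+v(a,c)$. Every new edge has length and base length $h_j$.

For $p'=(a,a')\in I_{j-1}$, let $a_t=a$ for even $t$ and $a_t=a'$ for odd $t$. Set
$$\phi_{t,c}(z,p')=\Big(z+\sum_{t'=0}^{t-1}v(a_{t'},c),\ p'\Big).$$
The index $((z,p'),c,i)$ is the pair with in-port $(z,i)$ and out-port $z+\sum_{t=0}^Lv(a_t,c)$. The coordinates of this sum are less than $M$, so it determines $a$, $a'$ and $c$. Different indices thus give different pairs.

**Distances.** Let $H_0=1$ and $H_j=LH_{j-1}+(L+1)h_j$. Stack the layers in order, turning the copies in even layers upside down. Inductively this assigns heights to the vertices so that in-ports have height 0, out-ports have height $H_j$, and the base length of each edge is the difference in height between its ends. A path from an in-port to an out-port therefore has length at least $H_j$ plus twice its total descent.

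By induction, an open index has distance exactly $H_j$. We show that a blocked index has distance at least $H_j+h_j$. In $G_0$, the direct edge has length 2 and every other path has length at least 3.

For $j\ge1$, take a path between the ports of a blocked index $((z,p'),c,i)$. If it descends along a new edge, its length is at least $H_j+2h_j$. Otherwise it crosses each stage exactly once, and the vectors of its stage edges sum to $\sum_tv(a_t,c)$. This equality holds modulo $M$, and hence over the integers.

Let $\mu^*$ be the number of $(a,c)$. The first two coordinates show that the numbers $\mu_t$ used in the even stages satisfy $\sum(\mu_t-\mu^*)^2=0$. The last two coordinates give the same conclusion for the odd stages. So stage $t$ uses port $a_t$ and class $c$.

Since the class never changes, neither does the word $\tau$ chosen in stage 0, and $\tau_i=0$. In each layer the path therefore joins the two ports of the cell of $((z,p'),c,\tau)$, within that cell's copy. At least $\theta L$ of these cells are blocked, so the length is at least
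$$(L+1)h_j+LH_{j-1}+\theta Lh_{j-1}=H_j+h_j.$$

The recurrence gives $H_k\le(1+k(L+1))L^k\le3kL^{k+1}$. Since $k\le s$, we have $h_k\ge L^k/4$. Hence
$$H_k/h_k\le12kL=48ksb.\tag{6}$$

**Total length.** Let $W_j$ be the largest total edge length of $G_j$ over all inputs and masks, and let $\omega_j=W_j/(K_jh_j)$. Then $\omega_0\le2$. The graph $G_j$ has $Lq|Z_j|$ copies and at most $(L+1)P_{j-1}D|Z_j|qb$ new edges. It follows that
$$\omega_j\le\frac{\omega_{j-1}}g+(L+1)q\,\frac{P_{j-1}}{K_{j-1}}.$$
We have $K_0/P_0=R$, and $K_j/P_j=DK_{j-1}\ge R$ for $j\ge1$. The last term is therefore at most $b^{-k}\le g^{-k}$. As $g\ge2$, we get $\omega_k\le4g^{-k}$. After doubling the edges, the total length is at most $W=2W_k$, and
$$K_kh_k/W\ge g^k/8.\tag{7}$$

**Choosing the parameters.** Let $k=\lfloor(\log\log n)/10\rfloor$, let $s$ be the power of two in $[k,2k)$, and let
$$b=\left\lfloor\frac1{10^5\gamma k^2}\right\rfloor.$$
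Since $\gamma\le k^{-4}$, for large $n$ we have $b\ge32s$ and
$$g\ge\frac b{32k}=\Omega\Big(\frac1{\gamma k^3}\Big)=\Omega(\gamma^{-1/4}),$$
so that $g\ge\gamma^{-1/5}$. By (6), $4\gamma(1+\gamma)H_k/h_k\le768\gamma k^2b\le1/100$, as Lemma 4 requires.

It remains to check the size. Since $P_{j-1}\ge R$, we have $M\le P_{j-1}^4$ and $P_j\le P_{j-1}^{17}$. The vertex count $n_j$ of $G_j$ satisfies $n_j\le Lq|Z_j|n_{j-1}+2P_j\le3P_j^2n_{j-1}$. Therefore
$$\log n_k=O(17^k\log R)=O(17^kkb).$$
Now $17^k\le(\log n)^{0.41}$ and $kb\le1/\gamma\le(\log n)^{1/2}$, so $n_k\le n$ for large $n$. Attach pendant vertices by zero-length links to reach exactly $n$ vertices.

Lemma 4 and (7) give
$$\alpha\ge\frac{g^k}{6400\,\epsilon}\ge\frac{(1/\gamma)^{c\log\log n}}\epsilon$$
for an absolute constant $c>0$ and all large $n$. ∎
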